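\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dm}{\delta_{\mathrm{MLP}}}
\newcommand{\et}{\varepsilon_{\mathrm{tail}}}

\title{A Short Proof That Transformers Can Approximate\\
Posterior Predictive Distributions In-Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang, Lee and Cheng showed that a transformer can approximate the posterior predictive distribution of Gaussian process regression in total variation. Their bound has four terms, due to attention depth, the output network, binning and truncation. We give a one-page proof of this theorem for the same architecture and with the same rates. One invariant, shared by all tokens, gives the attention output in closed form. One pointwise inequality between the output density and the true density then yields all four terms together. The constants are explicit, and they depend neither on the number of bins nor on the output network.
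\end{abstract}

\section{Introduction}

A model learns \emph{in context} when it predicts from examples placed in its input while its weights stay fixed. Prior-data fitted networks (PFNs) \citep{muller} use this for Bayesian prediction. They read a dataset and a query point, and they return a histogram meant to match the posterior predictive distribution (PPD).

For point prediction, attention layers are known to be able to run iterative solvers. \citet{oswald} obtained gradient descent for linear regression, and \citet{cheng} extended this to kernel attention. \citet{yan} realized a preconditioned Richardson iteration for kernel ridge regression with softmax attention.

\citet{klc}, abbreviated KLC below, went from point predictions to distributions. Their main result (Theorem~4.1) concerns Gaussian process (GP) regression. It gives a transformer with $L$ attention layers and $C$ bins whose output $q_\vartheta$ approximates the PPD $p_n$ with
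\begin{equation}\label{eq:klc}
\TV(p_n,q_\vartheta)\lesssim e^{-(1-\rho)L}+\dm+\frac1C+\et .
\end{equation}
Here $\rho$ is the convergence factor of the attention layers, $\dm$ is the error of the multilayer perceptron (MLP) in the output head, and $\et$ is the mass that the bins miss.

Theirs is the only proof of \eqref{eq:klc} that we know. Its first half passes through kernel ridge regression and the representer theorem. It bounds an error recursion on the context tokens and then unrolls a second one, driven by the first, on the query token. Its second half joins $p_n$ to $q_\vartheta$ through intermediate distributions, with separate estimates for bin averaging, for midpoint quadrature and for perturbation of a softmax.

\medskip\noindent\textbf{Contributions.}
We keep the network of KLC and replace both halves of its analysis.
\begin{enumerate}
\item We observe that every token, the query included, stores the same linear function of its own kernel vector. A one-step induction then gives the exact error of the attention layers (Theorem~\ref{thm:moments}). No function space is needed, and no separate recursion for the query.
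\item We compare $q_\vartheta$ directly with $p_n$ (Theorem~\ref{thm:ppd}). Finite depth and binning perturb the two arguments of one smooth function, so one Lipschitz bound covers both. A two-line lemma turns that bound into total variation and accounts for truncation. The bin-averaging and quadrature lemmas are no longer needed.
\end{enumerate}

Neither tool is new. Following a kernel predictor through its coefficients is classical; see \citet{cheng} and \citet{yan} for its use with transformers. Controlling densities through their logarithms is also standard \citep{barron,sprungk,cohen}. The ratio bound in our lemma is the one behind the exponential mechanism of \citet{mcsherry}, and KLC use it to compare two softmax vectors. Our point is that it already applies to the continuous, untruncated PPD.

\section{Background and Problem Setup}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. For probability densities, $\TV(p,q)=\frac12\int|p-q|=\int(p-q)_+$.

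\medskip\noindent\textbf{GP regression.}
Fix a positive semidefinite kernel $\kappa$ on $\R^d$ and a noise variance $\sigma^2>0$. A \emph{context} consists of inputs $x_1,\dots,x_n$, labels $Y=(y_1,\dots,y_n)^\top$ and a query $x_{n+1}$. For $1\le j\le n+1$, let $k_j=(\kappa(x_i,x_j))_{i\le n}\in\R^n$, and put
\[
k=k_{n+1},\qquad G=[k_1,\dots,k_n],\qquad A=G+\sigma^2I_n .
\]
The PPD $p_n$ is the Gaussian density whose mean and variance $\theta=(\mu,\tau)$ are
\begin{equation}\label{eq:gp}
\mu=Y^\top A^{-1}k,\qquad \tau=\sigma^2+\kappa(x_{n+1},x_{n+1})-k^\top A^{-1}k
\end{equation}
\citep[Chapter~2]{rw}. Thus $p_n(y)\propto e^{F(\theta,y)}$, where
\[
F(\theta,y)=\langle\psi(\theta),T(y)\rangle,\qquad
\psi(\mu,\tau)=\Bigl(\frac\mu\tau,-\frac1{2\tau}\Bigr),\qquad T(y)=(y,y^2).
\]

\medskip\noindent\textbf{Transformer architecture.}
The architecture is that of KLC. Token $j$ starts as $z_j=(x_j,y_j,0,0,0)\in\R^{d+4}$, with $y_{n+1}:=1$. The first layer attends only to the query, and the other $L-1$ layers attend only to the examples. Each layer updates all tokens simultaneously:
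\begin{align}
z_j&\leftarrow z_j+\kappa(Kz_{n+1},Qz_j)\,V_0z_{n+1}&&\text{(first layer)},\label{eq:first}\\
z_j&\leftarrow z_j+Sz_j+\sum_{i=1}^n\kappa(Kz_i,Qz_j)\,Vz_i&&\text{(later layers)}.\label{eq:later}
\end{align}
As in KLC, the attention kernel agrees with the GP kernel on inputs padded with zeros. The weights may vary between layers, but we do not need this freedom.

\medskip\noindent\textbf{Binned output.}
An MLP with one hidden layer maps the final query token to logits $\ell_1,\dots,\ell_C$. An interval $(a,b]$ is cut into $C$ equal bins with midpoints $\xi_1,\dots,\xi_C$. The output $q_\vartheta$, where $\vartheta$ denotes all the weights, spreads the softmax probability of each bin uniformly over that bin. Equivalently, if $g$ is the step function equal to $\ell_c$ on bin $c$, then
\begin{equation}\label{eq:q}
q_\vartheta=\mathbf 1_{(a,b]}\,e^{g}\Big/\int_a^b e^{g}.
\end{equation}
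The truncated mass is $\et=1-\int_a^bp_n$.

\section{Attention Output Has a Closed Form}

\noindent\textbf{Weights.}
Split a token as $z=(x,v,u)$, with $x\in\R^d$ and two pairs of scalars $v=(v',v'')$ and $u=(u',u'')$. For a step size $\eta>0$, the weights of KLC are the linear maps
\begin{equation}\label{eq:weights}
\begin{gathered}
Kz=Qz=(x,0,0),\qquad V_0z=\bigl(0,(0,v'),0\bigr),\qquad Vz=\bigl(0,0,\eta(v-u)\bigr),\\
Sz=(0,0,-\eta\sigma^2u),\qquad Wz=(u',\ \sigma^2v'+v''-u'').
\end{gathered}
\end{equation}
Let $\theta_L=Wz_{n+1}$ be the readout after $L$ layers. Define
\[
H=[Y,k]^\top\in\R^{2\times n},\qquad R=I_n-\eta A,\qquad \rho=\|R\|,\qquad B=\|H\|\,\|A^{-1}k\|.
\]

\begin{theorem}[Exact error of the moments]\label{thm:moments}
For every context and every $L\ge1$,
\[
\theta-\theta_L=\operatorname{diag}(1,-1)\,HR^{L-1}A^{-1}k .
\]
In particular, $\|\theta-\theta_L\|\le eB\,e^{-(1-\rho)L}$.
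\end{theorem}

\begin{remark}[The rate and prefactor match those of KLC]
Let $\lambda_1$ and $\lambda_n$ be the largest and smallest eigenvalues of $G$. Then $\rho<1$ exactly when $\eta<2/(\lambda_1+\sigma^2)$. KLC prove their rate for $\eta<1/(\lambda_1+\sigma^2)$. In that range $\rho=1-\eta(\lambda_n+\sigma^2)$, which is their convergence factor. Also,
\[
B\le\frac{\|k\|\,(\|Y\|^2+\|k\|^2)^{1/2}}{\lambda_n+\sigma^2}.
\]
The right side is the Euclidean norm of the two prefactors, one per moment, that they absorb into $\lesssim$. So Theorem~\ref{thm:moments} contains their Theorem~3.1.
\end{remark}

\section{From Logits to Total Variation}

\noindent\textbf{Regularity conditions.}
Like KLC, we assume that $\theta$ lies in a fixed compact set $\cK\subset\R\times(0,\infty)$. They also ask that $p_n$ belong to an exponential family and be Lipschitz on $(a,b]$, which is automatic for a GP. Fix a small $r>0$ and a compact rectangle $\cK'\subset\R\times(0,\infty)$ containing every point within distance $r$ of $\cK$.

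\medskip\noindent\textbf{Output head.}
Let $\tilde\psi:\R^2\to\R^2$ be any network with one hidden layer, and set
\begin{equation}\label{eq:head}
\ell_c=\langle\tilde\psi(\theta_L),T(\xi_c)\rangle,\qquad \dm=\sup_{\cK'}\|\tilde\psi-\psi\| .
\end{equation}
This is the head used by KLC. It composes $\tilde\psi$ with a linear map on each side, so it is a one-hidden-layer MLP of the query token.

For any continuous non-polynomial activation, one-hidden-layer networks approximate every continuous function uniformly on a compact set \citep{leshno}. As in KLC, this fact serves only to show that $\dm$ can be made as small as desired. For ReLU, Appendix~\ref{app:extra} replaces it by a formula.

\begin{theorem}[PPD approximation]\label{thm:ppd}
There is a constant $c_0$, depending only on $\cK'$, $r$, $a$ and $b$, with the following property. For all $\eta>0$ and $L,C\ge1$, the transformer given by \eqref{eq:weights} and \eqref{eq:head} satisfies
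\[
\TV(p_n,q_\vartheta)\le c_0\Bigl(B\,e^{-(1-\rho)L}+\dm+\frac1C\Bigr)+\et
\]
for every $n$ and every context with $\theta\in\cK$.
\end{theorem}

This is \eqref{eq:klc}, and the weights do not depend on the context. For example, consider all contexts with $n\le n_{\max}$ and labels in a fixed bounded set, and suppose $\kappa(x,x)\le1$. Then $B$ is uniformly bounded. Since $\lambda_1\le\operatorname{tr}G\le n$, the single step size $\eta=1/(n_{\max}+\sigma^2)$ gives $\rho\le1-\eta\sigma^2$ for all of them.

The proofs of both theorems are in Appendices~\ref{app:lemma} and~\ref{app:proofs}.

\section{Discussion}

The shorter argument also gives a more uniform constant. KLC measure the logit error in Euclidean norm. This multiplies their first two error terms by the norm of the $C\times2$ matrix with rows $T(\xi_c)$, which grows like $\sqrt C$. Their depth term also carries the Lipschitz constant of $\tilde\psi$, which may change as $\dm$ decreases. Neither factor appears in $c_0$, so depth, MLP accuracy and bin count can be chosen independently.

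Theorem~\ref{thm:ppd} concerns what the architecture can represent and makes no claim about the weights found by pretraining. We have not revisited the separate results of KLC on normalized attention and context size.

\newpage
\appendix

\section{Auxiliary Lemma}\label{app:lemma}

\begin{lemma}\label{lem:log}
Let $p$ be a probability density on $\R$ that is a positive multiple of $e^f$ on $(a,b]$, and let $q=\mathbf 1_{(a,b]}\,e^g/\int_a^be^g$. If $|f-g|\le D$ on $(a,b]$, then $\TV(p,q)\le2D+\bigl(1-\int_a^bp\bigr)$.
\end{lemma}

\begin{proof}
On $(a,b]$,
\[
q\ \ge\ \frac{e^{f-D}}{\int_a^be^{f+D}}\ =\ \frac{e^{-2D}\,p}{\int_a^bp}\ \ge\ e^{-2D}p\ \ge\ (1-2D)\,p .
\]
So $(p-q)_+$ is at most $2Dp$ on $(a,b]$, and it equals $p$ elsewhere. Integrate.
\end{proof}

\section{Proofs of the Main Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:moments}}

\begin{proof}
After the first layer \eqref{eq:first}, token $j$ has $v_j=(y_j,\kappa(x_{n+1},x_j))$ and $u_j=0$. In particular, $[v_1,\dots,v_n]=H$. The later layers \eqref{eq:later} change only the $u_j$.

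Suppose that $u_j=Nk_j$ for all $j\le n+1$, with one matrix $N\in\R^{2\times n}$. The next layer replaces $u_j$ by
\[
(1-\eta\sigma^2)u_j+\eta\sum_{i=1}^n\kappa(x_i,x_j)(v_i-u_i)
=(1-\eta\sigma^2)Nk_j+\eta(H-NG)k_j=(NR+\eta H)k_j .
\]
The map $N\mapsto NR+\eta H$ fixes $HA^{-1}$, so each layer multiplies $N-HA^{-1}$ on the right by $R$. We start from $N=0$, and $R$ commutes with $A$. After $L-1$ steps, therefore,
\[
u_{n+1}=HA^{-1}k-HR^{L-1}A^{-1}k .
\]
The readout is $\theta_L=(0,\ \sigma^2+\kappa(x_{n+1},x_{n+1}))+\operatorname{diag}(1,-1)\,u_{n+1}$. By \eqref{eq:gp}, the same expression with $HA^{-1}k$ in place of $u_{n+1}$ equals $\theta$. Subtracting gives the identity. The bound follows because $\rho\le e^{-(1-\rho)}$ implies $\rho^{L-1}\le e\cdot e^{-(1-\rho)L}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ppd}}

\begin{proof}
The function $F$ is smooth on the compact box $\cK'\times[a,b]$, so it has a Lipschitz constant $\Lambda$ there. Let $T_*=\sup_{(a,b]}\|T\|$ and $E=\|\theta-\theta_L\|$.

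If $E>r$, then $\TV(p_n,q_\vartheta)\le1\le E/r$. Otherwise $\theta_L\in\cK'$, and for every $y$ in bin $c$,
\[
|g(y)-F(\theta,y)|
\le|\ell_c-F(\theta_L,\xi_c)|+|F(\theta_L,\xi_c)-F(\theta,y)|
\le T_*\dm+\Lambda\Bigl(E+\frac{b-a}{2C}\Bigr).
\]
By \eqref{eq:q}, Lemma~\ref{lem:log} applies with $f=F(\theta,\cdot)$. In both cases,
\[
\TV(p_n,q_\vartheta)\le\Bigl(2\Lambda+\frac1r\Bigr)E+2T_*\dm+\frac{\Lambda(b-a)}{C}+\et .
\]
Theorem~\ref{thm:moments} bounds $E$, and we may take $c_0=\max\{e(2\Lambda+1/r),\ 2T_*,\ \Lambda(b-a)\}$.
\end{proof}

\section{Additional Results}\label{app:extra}

The proofs above do not use this appendix.

\medskip\noindent\textbf{A prescribed network and other exponential families.}
KLC work with a Lipschitz network $\tilde\psi$ that is $\dm$-accurate on $\cK$ alone. Such a network can be kept as it is, since $\|\tilde\psi(\theta_L)-\psi(\theta)\|\le\operatorname{Lip}(\tilde\psi)E+\dm$. For $y$ in bin $c$ this gives
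\[
|g(y)-F(\theta,y)|\le T_*\bigl(\operatorname{Lip}(\tilde\psi)E+\dm\bigr)+|\log p_n(\xi_c)-\log p_n(y)| .
\]
This inequality holds for any target $p_n\propto e^{\langle\psi(\theta),T\rangle}$ with $T$ bounded on $(a,b]$. Such a density is bounded away from zero there. If it is also Lipschitz, the last term is $O(1/C)$. Lemma~\ref{lem:log} then gives $\TV(p_n,q_\vartheta)\lesssim E+\dm+1/C+\et$, with a constant that involves $\operatorname{Lip}(\tilde\psi)$, as theirs does.

\medskip\noindent\textbf{An explicit ReLU head.}
Both coordinates of $\psi$ have the form $w/\tau$, which is a directional derivative of $\log\tau$. We approximate it by a difference quotient of a linear spline, combining two standard devices from network approximation \citep[cf.][]{leshno,yan}.

Suppose $\cK'\subset[-m,m]\times[\tau_-,\tau_+]$ with $m\ge1$ and $\tau_->0$. Let $\varphi$ interpolate $\log$ linearly on $J$ equal pieces of $[\tau_-/2,\ \tau_++\tau_-/2]$. On this interval, $\varphi$ is a constant plus a linear combination of $J$ ReLU units. With $h=\tau_-/(2mJ)$, define a network of width $3J$ by
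\[
\tilde\psi(\mu,\tau)=\frac1h\Bigl(\varphi(\tau+h\mu)-\varphi(\tau),\ \ \varphi(\tau-h/2)-\varphi(\tau)\Bigr).
\]
On $\cK'$, its two coordinates are $\mu$ and $-1/2$, each multiplied by an average of slopes of $\varphi$ near $\tau$. By the mean value theorem, each of these slopes equals $1/t$ for some $t\ge\tau_-/2$ with $|t-\tau|\le2\tau_+/J$. It is therefore within $4\tau_+/(J\tau_-^2)$ of $1/\tau$. Hence $\dm\le6m\tau_+/(J\tau_-^2)$, so for ReLU the whole result holds without the universal approximation theorem.

\end{document}
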